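# A Distributed Algorithm for Least Squares Solutions That Is Nearly Optimal on Every Instance

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, for each undirected network and each coefficient matrix of full column rank, how fast a linear distributed least squares algorithm can converge if it must remain stable for all data. The answer is a number $\tau$ given by a quasiconvex program. An update with four vectors per agent is proposed. It converges exponentially for all data and all values of its parameters, and its time constant is $O(\tau)$ when they are tuned. Conversely, no algorithm in this class is essentially faster throughout a small neighborhood of the given instance, whatever its memory and its time-varying gains. Apart from an additive diameter term, the two bounds agree within an absolute constant on trees, and within a factor polylogarithmic in the number of agents on all graphs.

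## 1. Introduction

When a solvable system of linear equations is divided among the agents of a network, the agents can solve it by combining projections with consensus [2], and the process can be accelerated [3]. For overdetermined systems one looks instead for a least squares solution, and gradient-based solvers then need a sufficiently small step size [4]. Wang, Zhou, Mou and Corless [1] removed this requirement on fixed undirected networks: their update converges exponentially for all equations and all values of two parameters $c$ and $\bar c$. They observed that the rate depends jointly on the equations and the network, and they left the design of the parameters open. Behind this lies a more basic question. For a given network and given equations, how fast can *any* algorithm with such an unconditional guarantee be?

Existing results on rates are mainly of two kinds. Some tune a particular method, for example by optimizing the penalty and edge weights of ADMM [5] or by adapting step sizes online [6]. These do not compare the method with all others. The second kind concerns the worst instance of a class. For condition number $\kappa$ and inverse spectral gap $\chi$, the optimal time constant is of order $\sqrt{\kappa\chi}$ [7, 8, 9], and there are refinements for global condition numbers [10] and for similar local data [11]. The matching lower bounds use specially constructed data, so they do not say how hard a given instance is.

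The contribution of this paper is a lower bound that applies near every instance, together with an update that nearly attains it. Optimality is understood in a local minimax sense, as in [12]. The upper bound is always $O(\sqrt{\kappa\chi})$, allows every local block to be rank deficient, and can be smaller by an unbounded factor. The main new step is in the lower bound: if no choice of weights makes our update fast, then the least squares solution has a pole at a nearby complex rotation of the agents' coordinates. That pole limits every competing algorithm.

Several ingredients are borrowed. The update combines P-EXTRA [13] with damping by auxiliary states [14]. Restarts are another known way to convert an error bound into a proportional rate [15]. The duality between edge weights and Lipschitz maps follows [16]. The use of a pole parallels the integral constraints of feedback theory [17], and the reduction to trees adapts the random partitions of [18, 19].

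Section 2 formulates the problem, and Section 3 presents the update. The main theorem is stated in Section 4 and proved in Section 5. Examples and conclusions follow in Sections 6 and 7. The lemmas and a corollary are proved in the Appendix.

*Notation:* $M'$ and $M^\dagger$ are the transpose and pseudoinverse of $M$, and $|\cdot|$ is the Euclidean or spectral norm. We write $\mathrm{col}$ and $\mathrm{diag}$ for stacked and block diagonal matrices, $\mathbf 1$ for the vector of ones, and $\mathrm i=\sqrt{-1}$. The letter $C$ denotes absolute constants, which may change from line to line.

## 2. Problem Formulation

Let $\mathbb G$ be a fixed, connected, undirected graph on $m\ge2$ agents, with diameter $\Delta$. The neighbor set $\mathcal N_i$ includes $i$. Agent $i$ knows $A_i\in\mathbb R^{n_i\times n}$ and $b_i\in\mathbb R^{n_i}$, and seeks a minimizer $x^*$ of $\sum_j|A_jx-b_j|^2$. Let $A=\mathrm{col}\{A_i\}$ and $\bar A=\mathrm{diag}\{A_i\}$. When $\ker A=0$, let $\sigma$ be the smallest singular value of $A$.

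In a **linear algorithm**, agent $i$ holds finitely many vectors $y_{i1}(t),y_{i2}(t),\dots\in\mathbb R^n$, all zero at $t=0$. The first is its estimate $x_i(t)$. They evolve by

$$
y_{ia}(t+1)=\sum_{j\in\mathcal N_i}\sum_l\phi_{t,i,a,j,l}(A_i'A_i)\,y_{jl}(t)+\psi_{t,i,a}(A_i'A_i)\,A_i'b_i. \tag{1}
$$

Here $\phi$ and $\psi$ are arbitrary real functions, applied to $A_i'A_i$ through its eigenvalues, and the number of vectors may grow with $t$. The functions may depend on the graph, the dimensions and the singular values of every block $A_j$. They may also depend on anything fixed in advance, such as a nominal matrix for which the algorithm is designed. They do not otherwise depend on the actual data.

A linear algorithm is **safe** if, for all data of all dimensions on $\mathbb G$, the sequences $x_i(t)$ are bounded. No uniform bound is required. The update of [1] is safe. So are ADMM with fixed penalties and gradient methods whose step sizes are chosen from the graph and the norms $|A_j|$ to ensure convergence.

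Gains tailored to a single matrix can cancel its modes exactly, so we measure speed on a neighborhood. Let $\mathcal B_\delta(A)$ consist of the data

$$
\tilde A_i=(I_k\otimes A_i)R_i,\qquad k\ge1,\quad R_i\text{ orthogonal},\quad |R_i-R_j|\le\delta\ \text{ for } j\in\mathcal N_i. \tag{2}
$$

These are $k$ copies of the problem, with the coordinates of neighboring agents slightly misaligned. The **time constant** $T_\delta$ of an algorithm at $A$ is the infimum of all $T>0$ such that

$$
\max_i|x_i(t)-x^*|=O(e^{-t/T})
$$

for every member of $\mathcal B_\delta(A)$ with full column rank and every right-hand side. The implied constant may depend on the data.

The **problem** is to find, for given $\mathbb G$ and $A$, the smallest time constant of a safe algorithm, and an update that attains it.

## 3. A Distributed Discrete-Time Update

A *weighting matrix* is a symmetric positive definite matrix $W=[w_{ij}]$ with $w_{ij}>0$ for $j\in\mathcal N_i$ and $w_{ij}=0$ otherwise. Each agent can ensure definiteness by taking $w_{ii}$ large. Put

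$$
d_i=\sum_jw_{ij},\qquad D=\mathrm{diag}\{d_i\},\qquad L=D-W,
$$

and let $\bar W,\bar D,\bar L$ be the Kronecker products of $W,D,L$ with $I_n$.

Agent $i$ controls $x_i,z_i,\hat x_i,\hat z_i\in\mathbb R^n$, all initially zero. Given $\bar c>0$ and $0<c\le\frac12$, it forms

$$
\tilde x_i=(1-c)x_i(t)+c\hat x_i(t),\qquad \tilde z_i=(1-c)z_i(t)+c\hat z_i(t)
$$

and updates

$$
\begin{aligned}
x_i(t+1)&=(d_iI+\bar cA_i'A_i)^{-1}\Big(\sum_{j\in\mathcal N_i}w_{ij}\tilde x_j-\tilde z_i+\bar cA_i'b_i\Big),\\
z_i(t+1)&=\tilde z_i+\sum_{j\in\mathcal N_i}w_{ij}\big(x_i(t+1)-x_j(t+1)\big),\\
\hat x_i(t+1)&=cx_i(t)+(1-c)\hat x_i(t),\\
\hat z_i(t+1)&=cz_i(t)+(1-c)\hat z_i(t).
\end{aligned}\tag{3}
$$

The second line can be evaluated at the start of the next step. Hence (3) needs one exchange per step and has the form (1). Rescaling $W$ has the same effect on the estimates as rescaling $\bar c$, so we normalize $\sum_id_i=1$. The agents need not do so.

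## 4. Main Result

Suppose $\ker A=0$. Call a vector $\mathbf x=\mathrm{col}\{x_1,\dots,x_m\}$ a *field*, and define

$$
F(\mathbf x)=(A'A)^{-1}\sum_iA_i'A_ix_i.
$$

This is the least squares solution when $b_i=A_ix_i$, that is, when $x_i$ solves the equations of agent $i$ exactly. Let $\theta(W)$ be the smallest $\theta\ge0$ such that

$$
\sum_id_i|x_i-F(\mathbf x)|^2+\frac1{\sigma^2}\sum_i\big|A_i\big(x_i-F(\mathbf x)\big)\big|^2\le\theta^2\,\mathbf x'\bar L\mathbf x\qquad\text{for all }\mathbf x, \tag{4}
$$

and let

$$
\tau=\inf_W\theta(W).
$$

Inequality (4) bounds two quantities by the disagreement between neighbors: the distance from the local solutions to the global one, and the least squares residual. Since $L\le D$, one has $\tau\ge1$. For fixed $\theta$, (4) is a linear matrix inequality in $W$, so $\tau$ can be computed by bisection.

**Theorem 1.** *Let $\mathbb G$ be undirected and connected.*

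*(a) For all data, all weighting matrices, all $\bar c>0$ and all $0<c\le\frac12$, the update (3) drives every $x_i(t)$ exponentially fast to the same least squares solution. In particular, it is safe.*

*(b) Suppose $\ker A=0$ and $\theta\ge\theta(W)$. With*

$$
\bar c=\frac1{\sigma^2\theta},\qquad c=\frac1{4\theta},
$$

*the update has $T_\delta\le336\,\theta$ for $\delta\le1/(4\theta)$. Hence a suitable $W$ gives $T_\delta\le672\,\tau$ for all $\delta\le1/(8\tau)$.*

*(c) Suppose $\ker A=0$ and $0<\delta\le1/(8\tau)$. Every safe linear algorithm satisfies*

$$
T_\delta+\Delta\ \ge\ \frac{\tau}{C\Lambda\log\big(\Lambda/(\delta\tau)\big)},
$$

*where $\Lambda=1$ if $\mathbb G$ is a tree and $\Lambda=\log^2(2m)$ otherwise.*

Take $\delta=1/(8\tau)$. On a tree, the smallest possible value of $T_\delta+\Delta$ is then of exact order $\tau+\Delta$. On a general graph the gap is a factor $O(\log^2m\,\log\log m)$. The radius enters (c) only through a logarithm, so shrinking it to $\tau^{-100}$, say, costs only a factor $O(\log\tau)$.

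When $\tau=O(\Delta)$, part (c) gives no information about the rate. In that case (3) has time constant $O(\Delta)$, while data need at least $\Delta/2$ steps merely to reach every agent. Part (c) also does not cover coefficients computed from the iterates, as in conjugate gradients, or a preconditioning matrix shared by the agents.

The following corollary compares $\tau$ with familiar quantities. It also shows that, for a given $W$, the two scalar parameters can be dispensed with at a logarithmic cost.

**Corollary 1.** *Suppose $\ker A=0$.*

*(a) Let $\kappa=\max_i|A_i|^2/(d_i\sigma^2)$, and let $1/\chi$ be the smallest positive eigenvalue of $D^{-1}L$. Then*

$$
\theta(W)\le\sqrt{(1+\kappa)\chi},\qquad \tau\le\frac{5\Delta}{\sigma}\Big(\sum_i|A_i|^2\Big)^{1/2}.
$$

*(b) There is a single schedule for $c$ and $\bar c$, independent of the network and the data, with the following property. If $z_i,\hat z_i$ are rescaled in proportion to $\bar c$ whenever it changes, then (3) has*

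$$
T_\delta\le C\theta\log^2(2\theta)\big(1+|\log(\sigma^2\theta)|\big)^2\qquad\text{for }\theta=\theta(W),\ \delta\le1/(8\theta).
$$

## 5. Proof of Theorem 1

### Proof of (a) and (b)

On the space of vectors $\xi=\mathrm{col}\{\mathbf x,\mathbf z\}$ with $\mathbf z\in\operatorname{im}\bar L$, define

$$
\|\xi\|^2=\mathbf x'\bar W\mathbf x+\mathbf z'\bar L^\dagger\mathbf z,\qquad
\Phi\xi=\mathrm{col}\big\{\bar W^{-1}(\bar c\bar A'\bar A\mathbf x+\mathbf z),\,-\bar L\mathbf x\big\}.
$$

In the associated inner product,

$$
\langle\Phi\xi,\xi\rangle=\bar c\,|\bar A\mathbf x|^2\ge0. \tag{5}
$$

Thus $(I+\Phi)^{-1}$ is nonexpansive, and $\ker\Phi$ and $\operatorname{im}\Phi$ are orthogonal complements.

Fix a least squares solution $x^*$. The vectors $z_i^*=\bar cA_i'(b_i-A_ix^*)$ sum to zero, so $\mathbf z^*\in\operatorname{im}\bar L$. Let $\xi(t)$ and $\eta(t)$ be the deviations of $\mathrm{col}\{\mathbf x,\mathbf z\}$ and $\mathrm{col}\{\hat{\mathbf x},\hat{\mathbf z}\}$ from $\mathrm{col}\{\mathbf 1\otimes x^*,\mathbf z^*\}$. Since $D=W+L$, the update becomes

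$$
(I+\Phi)\xi(t+1)=(1-c)\xi(t)+c\eta(t),\qquad \eta(t+1)=c\xi(t)+(1-c)\eta(t). \tag{6}
$$

Write $y=(\xi,\eta)$. Because $2c(1-c)\ge c$, every solution of (6) satisfies

$$
\|y(t+1)\|^2\le\|y(t)\|^2-c\|\xi(t)-\eta(t)\|^2. \tag{7}
$$

The increments $(p,q)=y(t+1)-y(t)$ also solve (6), and

$$
q=c\big(\xi(t)-\eta(t)\big),\qquad \Phi\xi(t+1)=-(p+q).
$$

Let $V=c^2\|y\|^2+\|(p,q)\|^2$. Applying (7) to $y$ and to its increments gives

$$
V(t+1)\le V(t)-c\|q\|^2-c\|p-q\|^2\le V(t)-\frac c3\|(p,q)\|^2.
$$

Since $\xi(0)=\eta(0)$, the components in $\ker\Phi$ are constant. It remains to consider the components in $\operatorname{im}\Phi$, where $\|\xi\|\le\beta\|\Phi\xi\|$ for some $\beta$. There,

$$
c\|\xi(t)\|\le(\sqrt2\,c\beta+c)\|(p,q)\|,\qquad c\|\eta(t)\|\le c\|\xi(t)\|+\|q\|.
$$

So $V$ is at most a constant times $\|(p,q)\|^2$ and decays exponentially. By (5), elements of $\ker\Phi$ satisfy $\bar L\mathbf x=0$ and $\bar A\mathbf x=0$. Hence all $x_i(t)$ converge exponentially to one point of $x^*+\ker A$. This proves (a).

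If $\Phi$ is invertible and $c\beta\le1$, the same estimates give $V\le14\|(p,q)\|^2$, and so $V(t+1)\le(1-c/42)V(t)$. Also $V(0)\le9\|y(0)\|^2$ by (7). Therefore, from any initial state,

$$
\|y(t)\|\le\frac3c\,e^{-ct/84}\,\|y(0)\|. \tag{8}
$$

Part (b) follows from (8) and the next lemma.

**Lemma 1.** *Let $\theta\ge\theta(W)$, $\bar c=1/(\sigma^2\theta)$ and $\delta\le1/(4\theta)$. For every member of $\mathcal B_\delta(A)$, the corresponding operator satisfies $\|\xi\|\le4\theta\|\Phi\xi\|$ for all $\xi$.*

### Proof of (c)

Passing to copies changes neither $\sigma$ nor $\theta(W)$. For the rest of this section, $A_i$ stands for $I_{mn}\otimes A_i$, which has $\bar n=mn^2$ columns. Define a seminorm on fields by

$$
\|\mathbf x\|_*^2=|F(\mathbf x)|^2+\frac1{\sigma^2}\sum_i\big|A_i\big(x_i-F(\mathbf x)\big)\big|^2.
$$

A constant field with value $v$ has seminorm $|v|$. The normal equations give

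$$
\sum_i|A_ix_i|^2=|AF(\mathbf x)|^2+\sum_i\big|A_i\big(x_i-F(\mathbf x)\big)\big|^2\ge\sigma^2\|\mathbf x\|_*^2. \tag{9}
$$

Let $\mathrm{Lip}(\mathbf g)$ be the largest value of $|g_i-g_j|$ over the edges, and put

$$
\nu=\max\{\|\mathbf g\|_*:\ g_1=0,\ \mathrm{Lip}(\mathbf g)\le1\}.
$$

**Lemma 2.** *One has $\tau\le\sqrt6\,(\nu+\Delta)$ and $\nu\le\tau+\Delta$.*

A *tree image* of $\mathbb G$ is a tree $\mathbb T$ with a map $\pi$ from agents to nodes that sends neighbors to nodes at distance at most two. We keep only the subtree spanned by the image of $\pi$ and root it at $o=\pi(1)$. Its depth is at most $2\Delta$. For any quantity indexed by nodes, the subscript $i$ abbreviates $\pi(i)$. Define $\nu_{\mathbb T}$ in the same way as $\nu$, using fields on $\mathbb T$ and the edges of $\mathbb T$.

**Lemma 3.** *There is a tree image with $\nu\le C\Lambda\nu_{\mathbb T}$.*

Fix this tree image. If $\nu_{\mathbb T}<1600\Delta$, then $\tau\le C\Lambda\Delta$ and (c) holds. So assume $\nu_{\mathbb T}\ge1600\Delta$, and put

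$$
\ell=\frac8{\nu_{\mathbb T}}\le\frac{C\Lambda}{\tau}. \tag{10}
$$

Suppose each edge $e$ of $\mathbb T$, from a parent $u$ to a child $v$, carries an invertible $2\bar n\times2\bar n$ matrix $U_e$. Set $V_o=I$ and $V_v=U_eV_u$. With $\hat A_i=\mathrm{diag}\{A_i,A_i\}$, define

$$
Y=\mathrm{col}\{\hat A_iV_i\},\qquad Z=\big[\,V_1^{-1}\hat A_1'\ \cdots\ V_m^{-1}\hat A_m'\,\big],\qquad X=(ZY)^{-1}Z.
$$

When the $U_e$ are unitary, $Z$ is the conjugate transpose of $Y$. Then $Xb$ is the least squares solution for the data $\hat A_iV_i$.

**Lemma 4.** *There are real skew-symmetric matrices $\Omega_e$ and real symmetric matrices $B_e$ with the following properties.*

*(i) The eigenvalues of $\Omega_e$ lie in $\{0,\pm\mathrm i|\Omega_e|\}$ and those of $B_e$ lie in $\{0,\pm|B_e|\}$. Moreover $|\Omega_e|\le2\ell$ and $|B_e|\le\ell$.*

*(ii) For $U_e(s)=e^{s^2\Omega_e}e^{sB_e}$, the meromorphic matrix $X(s)$ has a pole at some $s_0\in(0,1]$.*

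We also need a form of Leja's polynomial lemma [20].

**Lemma 5.** *Let $p_t$ be trigonometric polynomials on $\mathbb R^d$ of degree at most $2t$ in each variable. If $\sup_t|p_t(\omega)|<\infty$ for every $\omega$, then $\max_\omega|p_t(\omega)|\le e^{o(t)}$.*

*Step 1: growth at complex rotations.* Let $\omega$ collect two angles $\varphi_e,\vartheta_e$ for each edge, and take

$$
U_e=\exp\big(\varphi_e\Omega_e/|\Omega_e|\big)\exp\big(\mathrm i\vartheta_eB_e/|B_e|\big),
$$

with $0/0=0$. For real $\omega$ these matrices are unitary. After separating real and imaginary parts, the data $\hat A_iV_i$ are real data consisting of $4mn$ copies of the original blocks, multiplied by orthogonal matrices. Their singular values do not depend on $\omega$, so the algorithm uses the same functions $\phi,\psi$ for every $\omega$. Multiplying (1) by $V_i$ gives

$$
V_iy_{ia}(t+1)=\sum_{j,l}\phi(\hat A_i'\hat A_i)\,(V_iV_j^{-1})\,V_jy_{jl}(t)+\psi(\hat A_i'\hat A_i)\hat A_i'b_i.
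$$

For neighbors, $V_iV_j^{-1}$ is a product of at most two factors $U_e^{\pm1}$. Since $V_1=I$, it follows that $x_1(t)=P_t(\omega)b$, where $P_t$ is a sum of products of constant matrices and at most $2t$ such factors. Each factor has degree at most one in each of its two angles. Safety and Lemma 5 give $|P_t(\omega)|\le e^{o(t)}$, uniformly for real $\omega$.

The matrices $U_e(s)$ correspond to $\varphi_e=s^2|\Omega_e|$ and $\vartheta_e=-\mathrm is|B_e|$. Write $P_t(s)$ for the resulting entire function. If $|s|\le4$, then $|\operatorname{Im}\varphi_e|+|\operatorname{Im}\vartheta_e|\le36\ell$. Hence

$$
\zeta\mapsto P_t(\operatorname{Re}\omega+\zeta\operatorname{Im}\omega)
$$

is a finite sum of exponentials $e^{\mathrm i\lambda\zeta}$ with real $|\lambda|\le72\ell t$. After multiplication by $e^{72\mathrm i\ell t\zeta}$ it is bounded in the upper half-plane. The maximum principle at $\zeta=\mathrm i$ yields

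$$
\max_{|s|\le4}|P_t(s)|\le e^{72\ell t+o(t)}. \tag{11}
$$

*Step 2: decay on a segment.* Let $r=\min\{1,\delta/(6\ell)\}$. For $s\in[-\mathrm ir,\mathrm ir]$, the matrices $U_e(s)$ are unitary and $|U_e(s)-I|\le3\ell r$. Hence $|V_i-V_j|\le\delta$ for neighbors, and the data belong to the neighborhood (2) of the original matrix. They have full column rank for all but finitely many such $s$, because $\det(ZY)$ is entire and nonzero at $s=0$.

We may assume $T_\delta<\infty$. For any $T>T_\delta$ and all but finitely many $s$ in the segment,

$$
|P_t(s)-X(s)|=O(e^{-t/T}). \tag{12}
$$

*Step 3: the pole.* Choose an entry $X_{ab}$ with a pole at $s_0$. Let $h$ be the monic polynomial whose zeros are the poles of $X_{ab}$ in $|s|\le4$, with their multiplicities. The function

$$
G_t=h\cdot(P_t-X)_{ab}
$$

is analytic on that disc, and $G_t(s_0)$ is a nonzero number independent of $t$.

The map $s(\zeta)=\frac r2(\zeta-\zeta^{-1})$ sends the annulus $1\le|\zeta|\le6/r$ into the disc and sends its inner circle onto $[-\mathrm ir,\mathrm ir]$. Also $s_0=s(\zeta_0)$ for some $1<\zeta_0\le3/r$. Seen from $\zeta_0$, the inner circle has harmonic measure

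$$
\varpi=\frac{\log(6/(r\zeta_0))}{\log(6/r)}\ge\frac{\log2}{\log(6/r)}.
$$

The function $t^{-1}\log|G_t(s(\zeta))|$ is subharmonic, so its value at $\zeta_0$ is at most its boundary integral against harmonic measure. By (11), these functions are uniformly bounded above. Letting $t\to\infty$ and using the reverse Fatou lemma with (11) and (12), we obtain

$$
0\le-\frac{\varpi}{T}+72\ell.
$$

Thus $T_\delta\ge\varpi/(72\ell)$. By (10), $1/\ell\ge\tau/(C\Lambda)$ and $6/r\le C\Lambda/(\delta\tau)$. This proves (c). ∎

## 6. Examples

Both networks below are trees. By Theorem 1 and Lemma 2, the best value of $T_\delta+\Delta$ at $\delta=1/(8\tau)$ is of order $\nu+\Delta$.

**Two agents.** Let $H_i=A_i'A_i$ and $H=H_1+H_2$. The field $(0,g)$ has $F=H^{-1}H_2g$ and squared residual $g'H_1H^{-1}H_2g$. The optimal order is therefore

$$
1+|H^{-1}H_2|+\frac{|H_1H^{-1}H_2|^{1/2}}{\sigma}.
$$

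If $A$ is square, the last term vanishes. The middle term is then the reciprocal sine of the smallest angle between $\ker A_1$ and $\ker A_2$, however the equations are scaled.

The last term is the cost of possible inconsistency. If $A_1=A_2$, it equals half the condition number of $A$. Methods that exploit similar data [11] are much faster on such instances. Theorem 1 shows that no safe linear algorithm can match them.

**A path.** Let $m$ agents form a path, with $n=m$. Agent $i<m$ measures the $i$th coordinate of $x$, and agent $m$ measures $\varepsilon$ times the last coordinate, where $0<\varepsilon\le1$. In addition, agent $1+l$ holds a second measurement of the first coordinate, where $1\le l<m$.

Here $\sigma=\varepsilon$. If $g_1=0$ and $\mathrm{Lip}(\mathbf g)\le1$, then $F(\mathbf g)$ is a sum of $m-1$ edge increments, each multiplied by a diagonal contraction. So $|F(\mathbf g)|\le m-1$. The largest squared residual is $l^2/2$. The optimal order is therefore

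$$
m+l/\varepsilon.
$$

Neither the graph nor the singular values of $A$ depend on $l$, so no bound in terms of them alone can detect this dependence. For $\varepsilon=1/m$, the diameter times the condition number of $A$ is of order $m^2$ for every $l$. Yet (3) has time constant $O(m)$ when $l=1$, while every safe algorithm needs order $m^2$ when $l=m-1$ and $m$ is large.

## 7. Conclusion

The best convergence rate compatible with stability for all data is governed by one number $\tau$, which depends jointly on the network and the equations. A time-invariant update with four vectors per agent attains this rate. Apart from the diameter term, more memory and time-varying gains can improve on it only by a constant factor on trees, and by a polylogarithmic factor on general graphs. It remains open to close that gap and to learn the optimal edge weights by a local rule.

## Appendix

### Proof of Lemma 1

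Since (4) passes to copies, we may take $k=1$ in (2). Orient the edges and define $E$ by

$$
(Eu)_{ij}=\sqrt{w_{ij}}\,\big(u_i/\sqrt{d_i}-u_j/\sqrt{d_j}\big).
$$

Write $u=\bar D^{1/2}\mathbf x$ and $\mathbf z=\bar D^{1/2}E'v$ with $v\in\operatorname{im}E$. Then $|Eu|^2=\mathbf x'\bar L\mathbf x$ and $|v|^2=\mathbf z'\bar L^\dagger\mathbf z$. Consider the symmetric matrix

$$
M=\begin{bmatrix}\bar c\,\bar D^{-1/2}\bar A'\bar A\bar D^{-1/2}&E'\\E&0\end{bmatrix}.
$$

Since $W\le D$, we have $\|\xi\|\le|(u,v)|$ and $\|\Phi\xi\|\ge|M(u,v)|$. It is therefore enough to bound $M$ from below on the orthogonal complement of $\{0\}\times\ker E'$.

First take the nominal data. Let $(p,q)=M(u,v)$ and $\mathbf e=\mathbf x-\mathbf 1\otimes F(\mathbf x)$. Then

$$
\bar c\bar A'\bar A\mathbf x+\mathbf z=\bar D^{1/2}p.
$$

Summing the blocks gives $\bar cA'AF(\mathbf x)=\sum_i\sqrt{d_i}\,p_i$, so $|F(\mathbf x)|\le\theta|p|$. By (4), $|u|\le\theta(|p|+|q|)$.

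Next choose a field $\mathbf f$ with $v=E\bar D^{1/2}\mathbf f$. Subtracting a constant, we may assume $F(\mathbf f)=0$. Applying (4) to $\mathbf x$ and $\mathbf f$ gives

$$
|v|^2=\mathbf z'\mathbf f=p'\bar D^{1/2}\mathbf f-\bar c(\bar A\mathbf e)'\bar A\mathbf f\le\theta|p||v|+\bar c\sigma^2\theta^2|q||v|.
$$

Hence $|v|\le\theta(|p|+|q|)$, and $|(u,v)|\le2\theta|(p,q)|$. So $\ker M=\{0\}\times\ker E'$, and all other eigenvalues of $M$ have magnitude at least $1/(2\theta)$.

Now let $\tilde M$ correspond to the data $A_iR_i$. Apply the orthogonal change of variables $R_i$ to the block of agent $i$ and to the block of each oriented edge $(i,j)$. This restores the upper left block of $M$ and replaces $u_j$ by $R_iR_j'u_j$ in $(Eu)_{ij}$. The change in $E$ has norm at most $\delta$, because $\sum_iw_{ij}=d_j$.

By Weyl's inequality, all but $\dim\ker E'$ eigenvalues of $\tilde M$ have magnitude at least $1/(2\theta)-\delta\ge1/(4\theta)$. The remaining ones are accounted for by $\{0\}\times\ker E'\subseteq\ker\tilde M$. ∎

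### Proof of Lemma 2

We begin with the original blocks. On the nonzero subspace $\mathcal E=\{\mathbf e:F(\mathbf e)=0\}$, define for each edge the quadratic form

$$
Q_{ij}(\mathbf e)=3|e_i|^2+3|e_j|^2+\frac6{\sigma^2}|\bar A\mathbf e|^2-\tau^2|e_i-e_j|^2.
$$

Take positive edge weights with sum $1/6$, and put $w_{ii}=2\sum_{j\ne i}w_{ij}$. This gives a normalized weighting matrix, and

$$
\sum_{\text{edges}}w_{ij}Q_{ij}(\mathbf e)=\mathbf e'\bar D\mathbf e+\sigma^{-2}|\bar A\mathbf e|^2-\tau^2\mathbf e'\bar L\mathbf e.
$$

Since $\theta(W)\ge\tau$, this form has a nonnegative eigenvalue on $\mathcal E$. By continuity, so does every convex combination of the $Q_{ij}$. The minimax theorem then gives a positive semidefinite operator $\Sigma$ on $\mathcal E$, of trace one, with $\operatorname{tr}(Q_{ij}\Sigma)\ge0$ for every edge.

Write $\Sigma$ as a sum of $mn$ terms $\mathbf e^{(l)}\mathbf e^{(l)\prime}$, and stack the $\mathbf e^{(l)}$ agent by agent. The result is a nonzero field $\mathbf e$ for the $mn$ copies, with $F(\mathbf e)=0$ and $Q_{ij}(\mathbf e)\ge0$ on every edge. It cannot be constant, so we may scale it to $\mathrm{Lip}(\mathbf e)=1$. Then

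$$
\tau^2\le6\big((|e_1|+\Delta)^2+\sigma^{-2}|\bar A\mathbf e|^2\big).
$$

The field $\mathbf g=\mathbf e-\mathbf 1\otimes e_1$ has $\|\mathbf g\|_*^2=|e_1|^2+\sigma^{-2}|\bar A\mathbf e|^2\le\nu^2$. This gives the first inequality.

Conversely, if $g_1=0$ and $\mathrm{Lip}(\mathbf g)\le1$, then $\mathbf g'\bar L\mathbf g\le1$ and

$$
|F(\mathbf g)|\le\Delta+\Big(\sum_id_i|g_i-F(\mathbf g)|^2\Big)^{1/2}.
$$

Thus (4) gives $\|\mathbf g\|_*\le\Delta+\theta(W)$ for every $W$. ∎

### Proof of Lemma 3

If $\mathbb G$ is a tree, take $\mathbb T=\mathbb G$. In general, let $\bar\nu$ be the largest $\nu_{\mathbb T}$ over the finitely many tree images. The seminorm

$$
[\mathbf h]=\|\mathbf h-\mathbf 1\otimes h_1\|_*
$$

vanishes on constants. It satisfies $[\mathbf h]\le\bar\nu\,\mathrm{Lip}_{\mathbb T}(\mathbf h)$ for every field on a tree image.

Let $\mathbf g$ attain $\nu$, and let $\mathrm{dist}$ be the distance in $\mathbb G$. For $\beta\ge0$, define

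$$
g_i^\beta=\sum_ap_a^\beta(i)\,g_a,\qquad p_a^\beta(i)=\frac{e^{-\beta\,\mathrm{dist}(i,a)}}{\sum_be^{-\beta\,\mathrm{dist}(i,b)}}.
$$

The denominator is at least one and the entropy of $p^1(i)$ is at most $\log m$. Hence

$$
|g_i-g_i^1|\le\sum_ap_a^1(i)\,\mathrm{dist}(i,a)\le\log m.
$$

The star with the agents as leaves is a tree image. Assigning zero to its center shows that $[\mathbf g-\mathbf g^1]\le\bar\nu\log m$.

Let $J=\lceil\log_2\Delta\rceil$, and let $\beta>\tilde\beta$ be consecutive terms of $1,\frac12,\dots,2^{-J},0$. For each pair $\gamma=(a,b)$ of agents, put

$$
\lambda_\gamma(i)=\beta\,\mathrm{dist}(i,a)+\tilde\beta\,\mathrm{dist}(i,b),\qquad z_\gamma=g_a-g_b.
$$

Give each pair an independent Poisson process of rate one. An arrival of process $\gamma$ at time $t$ is seen by agent $i$ at time $te^{\lambda_\gamma(i)}$. Agent $i$ thus sees a Poisson process whose labels are independent of the arrival times and have law $p_a^\beta(i)p_b^{\tilde\beta}(i)$.

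Let $\gamma(i)$ be the label of the first arrival seen by $i$. Let $\mu_i=\log(t_2/t_1)$, where $t_1<t_2$ are the first two times it sees. Since $t_1/t_2$ is uniform on $(0,1)$, we have $\mathbb E\mu_i=1$, and

$$
\mathbb E\big[\mu_iz_{\gamma(i)}\big]=g_i^\beta-g_i^{\tilde\beta}. \tag{13}
$$

Between neighbors, the logarithm of each arrival time changes by at most $2\beta$. So $|\mu_i-\mu_j|\le4\beta$ if they see the same arrival first, and $\mu_i+\mu_j\le4\beta$ otherwise.

Form a tree by joining paths at a common center, one path for each arrival that some agent sees first. Let $U$ be an independent uniform variable on $[0,1)$. Place agent $i$ on its path at distance $\lfloor\mu_i/(4\beta)+U\rfloor$ from the center. By the preceding paragraph, this is a tree image.

To the node at distance $l$ on a path with label $\gamma$, assign the value $4\beta lz_\gamma$. The expectation of this field at agent $i$ is (13), and its Lipschitz constant on the tree is at most $4\beta\max_i|z_{\gamma(i)}|$.

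If $\tilde\beta=0$, this constant is at most $4\beta\Delta\le4$. If $\tilde\beta=\beta/2$, it is at most $8\max_i\lambda_{\gamma(i)}(i)$. Since $\mathbb E\exp(\lambda_{\gamma(i)}(i)/2)\le m^2$, Jensen's inequality gives $\mathbb E\max_i\lambda_{\gamma(i)}(i)\le6\log m$.

Finally, $\mathbf g^0$ is constant. Summing over consecutive terms and using convexity of the seminorm, we obtain

$$
\nu=[\mathbf g]\le(\log m+48J\log m+4)\,\bar\nu\le C\log^2(2m)\,\bar\nu.\qquad∎
$$

### Proof of Lemma 4

Choose a field $\mathbf g$ on $\mathbb T$ with $g_o=0$, $\mathrm{Lip}(\mathbf g)\le\ell$ and $\|\mathbf g\|_*=8$. Among fields of *unit* vectors on $\mathbb T$ with Lipschitz constant at most $\ell$, let $\mathbf f$ minimize $\sum_i|A_if_i|^2$. Call the minimum $\rho^2$. Constant fields are allowed, so $\rho\le\sigma$.

For the edge $e$ from $u$ to $v$, put $h_e=g_v-g_u$ and

$$
B_e=\begin{bmatrix}0&f_uh_e'\\h_ef_u'&0\end{bmatrix}.
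$$

Let $\Omega_e$ generate the smallest plane rotation that takes $\mathrm{col}\{f_u,0\}$ to $\mathrm{col}\{f_v,0\}$. Property (i) is immediate.

Let $S=\mathrm{diag}\{I_{\bar n},-I_{\bar n}\}$. It commutes with $\Omega_e$ and anticommutes with $B_e$, so $V_i^{-1}=SV_i'S$ for every $s$. Consequently $Y(s)$ and $Z(s)$ have equal rank, and

$$
N(s):=SZ(s)Y(s)=\sum_iV_i'\,\mathrm{diag}\{A_i'A_i,-A_i'A_i\}\,V_i.
$$

For real $s$ this matrix is real and symmetric. At $s=0$ it has $\bar n$ positive and $\bar n$ negative eigenvalues.

We claim that $N(1)$ is negative semidefinite on the $(\bar n+1)$-dimensional subspace of vectors $\mathrm{col}\{\alpha_of_o,x_o\}$. Normalize $\alpha_o^2+|x_o|^2=1$. The matrix $V_v(1)$ maps this vector to $\mathrm{col}\{\alpha_vf_v,x_v\}$, where along each edge

$$
\begin{bmatrix}\alpha_v\\x_v\end{bmatrix}=\exp\begin{bmatrix}0&h_e'\\h_e&0\end{bmatrix}\begin{bmatrix}\alpha_u\\x_u\end{bmatrix}. \tag{14}
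$$

Let $a=\max_v|\alpha_v|$. The positive part of the quadratic form is $\sum_i\alpha_i^2|A_if_i|^2\le a^2\rho^2$. So the claim follows once we show

$$
\sum_i|A_ix_i|^2\ge a^2\rho^2. \tag{15}
$$

The depth of $\mathbb T$ is at most $2\Delta$, and $2\Delta\ell\le0.01$. Hence every $(\alpha_v,x_v)$ lies within $0.02$ of $(\alpha_o,x_o)$. Expanding (14) gives

$$
|x_v-x_u-\alpha_oh_e|\le0.02\,\ell+\ell^2\le0.03\,\ell.
$$

Thus $x_v=x_o+\alpha_og_v+r_v$, where $r_o=0$ and $\mathrm{Lip}(\mathbf r)\le0.03\,\ell$. By the definition of $\nu_{\mathbb T}$, $\|\mathbf r\|_*\le0.24$.

If $|\alpha_o|\ge\frac12$, then $\|\mathbf x\|_*\ge4-1-0.24>a$. So (15) follows from (9) and $\rho\le\sigma$.

If $|\alpha_o|<\frac12$, then $|x_v|\ge0.84>a$ at every node, and $\mathrm{Lip}(\mathbf x)\le0.53\,\ell$. The unit field $x_v/|x_v|$ has Lipschitz constant at most $0.53\,\ell/0.84<\ell$. So (15) follows from the minimality of $\rho$. This proves the claim.

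The claim shows that $N(1)$ has fewer than $\bar n$ positive eigenvalues. By continuity, $N(s_0)$ is singular for some $s_0\in(0,1]$, and hence so is $Z(s_0)Y(s_0)$.

Suppose $X$ had no pole at $s_0$. The identities $XY=I$ and $(ZY)X=Z$ would then hold at $s_0$, giving

$$
\operatorname{rank}(ZY)\ge\operatorname{rank}Z=\operatorname{rank}Y=2\bar n.
$$

This contradiction proves (ii). ∎

### Proof of Lemma 5

After multiplication by a monomial, $p_t$ is a polynomial on $\mathbb C^d$ of degree at most $4t$ in each variable, restricted to the unit torus. Let $M_t$ be the maximum of $1$ and of $|p_t|$ on that torus. Fix $0<\varrho<1$. By the maximum principle in each variable, the maximum of $|p_t|$ on the unit torus is at most $\varrho^{-4dt}$ times its maximum on the torus of radius $\varrho$.

On the smaller torus, $\log|p_t|$ is at most its Poisson integral over the unit torus. The Poisson density is at most $K=\big((1+\varrho)/(1-\varrho)\big)^d$. Choose $M\ge1$ so that the set where $\sup_t|p_t|>M$ has normalized measure at most $1/(2K)$. Then

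$$
\log M_t\le4dt\log(1/\varrho)+\log M+\tfrac12\log M_t.
$$

Hence $\limsup_tt^{-1}\log M_t\le8d\log(1/\varrho)$. Now let $\varrho\to1$. ∎

### Proof of Corollary 1

(a) Both sides of (4) are unchanged by adding a constant field, so assume $\sum_id_ix_i=0$. The left side then equals $\mathbf x'\bar D\mathbf x+\|\mathbf x\|_*^2$. By (9), this is at most

$$
(1+\kappa)\,\mathbf x'\bar D\mathbf x\le(1+\kappa)\chi\,\mathbf x'\bar L\mathbf x.
$$

Inequality (9) also gives $\nu\le\Delta(\sum_i|A_i|^2)^{1/2}/\sigma$. The second bound follows from Lemma 2 and $\sigma^2\le\sum_i|A_i|^2$.

(b) In stage $j=1,2,\dots$, run through the pairs $\bar c=2^a$, $c=2^{-l}$ with integers $|a|\le j$ and $1\le l\le j$, in order of decreasing $a$. Use each pair for

$$
\big\lfloor2^j/\big(l^2(1+|a|)^2\big)\big\rfloor
$$

steps. Stage $j$ lasts at most $4\cdot2^j$ steps.

The rescaling of $z_i,\hat z_i$ maps the old equilibrium to the new one. By (7), $\|y\|$ can therefore increase only at the start of a stage. At the start of stage $j$ it increases by a factor of at most $4^j$.

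Choose $\theta_1\in[\theta,2\theta)$ such that $1/(\sigma^2\theta_1)=2^a$ for an integer $a$. Choose $l$ with $1/(8\theta_1)<2^{-l}\le1/(4\theta_1)$. By Lemma 1, estimate (8) applies whenever this pair is used.

If $j$ is the last stage completed by time $t$, then $2^j\ge t/16$. For large $j$, that stage reduces $\|y\|$ by a factor

$$
O\Big(\exp\Big(-\frac{2^{j-l}}{84\,l^2(1+|a|)^2}\Big)\Big).
$$

All increases up to time $t$ amount to a factor $e^{O(j^2)}=e^{o(2^j)}$. Hence $T_\delta\le C\,2^l\,l^2(1+|a|)^2$, which gives the stated bound. ∎
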